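# A Sharp Dependence Threshold for Exact Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

For inductive matrix completion with $d$-dimensional side information, approximate recovery only requires control of the user and item marginals of the sampling distribution. We ask whether the *coupling* between users and items matters for exact recovery. Statistically it does not. Computationally there is a sharp transition, governed by a fourth-moment coefficient $\mu$ which vanishes under independence. For subgaussian features and rank $r$, adjusted trace norm minimisation recovers the ground truth from $\widetilde O(rd)$ entries when $\mu$ stays below $1/(2r-1)$. If $\mu$ may reach $1/(2r-1)$, every polynomial-time learner needs $d^{2-o(1)}$ entries, assuming the planted vector conjecture. This holds for every fixed $r$ and at any inverse-polynomial noise level. Under the same conjecture, the known rate $\sqrt{d/N}$ is essentially optimal for efficient learners, even at rank one. For Gaussian features we also prove an unconditional low-degree lower bound, which places the transition at maximal correlation $1/(2r)+O(1/r^2)$.

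## 1 Introduction

In inductive matrix completion (IMC), a user with features $x$ gives an item with features $y$ the rating $x^\top M_*y$. The core matrix $M_*$ has rank $r$ and must be learnt from $N$ sampled entries.

Ledent, Alves, Lei and Kloft [1] proved generalisation bounds of order $\widetilde O(\sqrt{rd/N})$ for this model, under uniform marginals or after adjusting the trace norm. The sampling distribution enters these bounds only through
$$L=\mathbb E\,\|y\|^2xx^\top,\qquad R=\mathbb E\,\|x\|^2yy^\top .$$
For features of constant norm, it is thus irrelevant which users are paired with which items. The rates also agree with those for *community* side information, where the features are indicator vectors and IMC is ordinary $d\times d$ matrix completion.

Under uniform sampling, $\widetilde O(rd)$ noiseless entries give zero error [2]. As noted in [1, Appendix I], this had no counterpart for general sampling distributions. Since users choose the items they rate, we ask:

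*If the marginals are ideal, how much dependence between users and items can exact recovery tolerate?*

Our contributions are as follows.

1. We define a coupling coefficient $\mu$ and prove exact, noise-stable recovery from $\widetilde O(rd)$ entries for $\mu<1/(2r-1)$ (Theorem 3.2).
2. Our main result is that the *same* constant limits all efficient learners, including improper ones. At $\mu=1/(2r-1)$ their sample complexity jumps to $d^{2-o(1)}$ (Theorem 3.3).
3. For Gaussian features, we express the transition in terms of maximal correlation (Theorem 3.4).
4. We show that the rate of [1] is optimal in polynomial time, up to $d^{o(1)}$, throughout $d\ll N\ll d^2$. This separates general side information from communities (Theorem 3.5).

Theorems 3.3 and 3.5 are reductions from the planted vector conjecture, stated in Section 3.3. The other results are unconditional.

**Table 1.** Entries needed for exact recovery at fixed rank, ignoring logarithms. The middle rows concern subgaussian features with $\lambda\ge1/5$ (see (1)).

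| Sampling | Any algorithm | Polynomial time |
|---|---|---|
| Uniform [2] | $d$ | $d$ |
| $\mu\le\mu_0$ for a fixed $\mu_0<1/(2r-1)$ | $d$ | $d$ |
| $\mu\le1/(2r-1)$ | $d$ | $d^{2-o(1)}$ (conditional) |
| Arbitrary, communities, $r=1$ | $d$ | $d$ |

## 2 Related work

**Exact recovery.** The guarantees for IMC in [2, 3, 4], and their noisy versions [5, 6], sample users and items independently. Matrix sensing results cover particular dependent designs, such as $x=y$ Gaussian [7]. Without side information, [8] treats sampling graphs with a large spectral gap.

The constant $1/(2r-1)$ is familiar from coherence conditions for sparse recovery [9] and their matrix analogues [10]. The population step of Theorem 3.2 is that classical argument, and the sampling step adapts the margin analysis of [11]. To our knowledge, it was not known that the sample complexity of efficient prediction changes at this constant.

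**Hardness.** Worst-case hardness of matrix completion [12] concerns algorithms which must output a low-rank matrix. Turning an improper learner into a test is a standard device [13], and was used for tensor completion in [14]. Closest in spirit are the quadratic lower bounds for sparse regression with correlated designs [15, 16].

Our source problem is studied in [17, 18, 19]. Our low-degree calculation follows the moment-matching method of [20, 18].

## 3 Main results

### 3.1 Notation and baselines

We identify an entry with its feature pair $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and set $d=\max(d_1,d_2)$. The sampling distribution $p$ is a law on such pairs. Finite side information matrices $X,Y$ correspond to finitely supported $p$.

We observe i.i.d. triples $(x_o,y_o,z_o)_{o\le N}$ with $|z_o-x_o^\top M_*y_o|\le\zeta$, where $\operatorname{rank}M_*\le r\le\min(d_1,d_2)$. A *learner* maps these data and a fresh pair $(x,y)\sim p$ to a prediction $\hat z$. It does not know $p$ unless stated otherwise.

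By *exact recovery* we mean prediction to within $O(\zeta)$ outside a set of small $p$-probability. The *error* of a learner is $\mathbb E\min(1,|\hat z-x^\top M_*y|)$. We write $\widehat{\mathbb E},\widehat{\mathbb P}$ for empirical averages. Constants $C,c>0$ are absolute unless they carry a subscript.

The following baselines use standard arguments.

**Proposition 3.1.**

*(a) For every $p$ and $N\ge2rd$, with probability at least $1-\delta$, every $M$ of rank at most $r$ which fits all labels to within $\zeta$ satisfies*
$$\mathbb P\big(|x^\top(M-M_*)y|>2\zeta\big)\le C\,\frac{rd\log N+\log(1/\delta)}N .$$

*(b) For community side information, rank one and entries of magnitude in $[1/2,2]$, a polynomial-time learner has error $O(d/N+d\zeta)$ under every $p$.*

*Proof.* (a) These events contain no training point. After factorising $M$, membership of a given point is determined by the signs of two quadratic polynomials in at most $2rd$ variables. Apply Lemmas E.1 and E.2.

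(b) View the observed entries as edges of a bipartite multigraph on the communities. If the endpoints of a new entry are connected, alternately multiplying and dividing the labels along a path gives error $O(d\zeta)$. Among $N+1$ edges, fewer than $2d$ are bridges. By exchangeability, the new entry is a bridge with probability at most $2d/(N+1)$. ∎

Thus the coupling creates no statistical obstacle. Taking $r=\min(d_1,d_2)$ in (a) also shows that linear programming achieves exact recovery from $\widetilde O(d^2)$ entries.

### 3.2 Exact recovery below the threshold

Assume that $\Sigma_1=\mathbb Exx^\top$ and $\Sigma_2=\mathbb Eyy^\top$ are invertible, and put $\bar x=\Sigma_1^{-1/2}x$, $\bar y=\Sigma_2^{-1/2}y$. The features are *$K$-subgaussian* if $\langle a,\bar x\rangle$ and $\langle b,\bar y\rangle$ have $L^q$ norm at most $K\sqrt q$ for all unit vectors $a,b$ and all $q\ge2$.

For unit vectors, let $Z_{a,b}=\langle a,\bar x\rangle\langle b,\bar y\rangle$ and define
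$$\lambda=\inf_{a,b}\mathbb EZ_{a,b}^2,\qquad \kappa=\sup_{a\perp a',\ b\perp b'}|\mathbb EZ_{a,b}Z_{a',b'}|,\qquad \mu=\kappa/\lambda. \tag{1}$$
The coefficient $\mu$ measures how strongly sampling correlates two rank-one rating patterns which are orthogonal on both sides. If $x$ and $y$ are independent, then $\lambda=1$ and $\mu=0$.

Let $(W_1,W_2)$ be either $(\Sigma_1,\Sigma_2)$ or their empirical versions, and consider
$$\widehat M\in\arg\min\Big\{\|W_1^{1/2}MW_2^{1/2}\|_*\ :\ \widehat{\mathbb E}(x^\top My-z)^2\le\zeta^2\Big\}. \tag{2}$$
For features of constant norm, the objective is proportional to the adjusted trace norm of [1] without smoothing.

**Theorem 3.2.** *Suppose the features are $K$-subgaussian and $\lambda-(2r-1)\kappa\ge\eta$ for some $\eta\in(0,1]$. If*
$$N\ge C_K\,rd\,\eta^{-2}\log^5(2r/\eta),$$
*then with probability at least $1-5e^{-d}$, simultaneously for all $M_*$ of rank at most $r$,*
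$$\|\Sigma_1^{1/2}(\widehat M-M_*)\Sigma_2^{1/2}\|_*\le C_K\sqrt r\log(2r)\,\zeta/\eta .$$
*In particular, $\widehat M=M_*$ when $\zeta=0$.*

No density bound is required, so $p$ may be singular with respect to the product of its marginals.

### 3.3 Hardness at the threshold

For a unit vector $u\in\mathbb R^k$ and $\beta\in[0,1]$, let $\pi_{u,\beta}$ be the law of
$$w=\chi u+(I-uu^\top)g,\qquad \chi=\sqrt{1-\beta^2}\,\sigma+\beta g'.$$
Here $\sigma$ is a uniform sign, $g\sim N(0,I_k)$ and $g'\sim N(0,1)$, all independent. This is an isotropic mixture of two Gaussians.

**Planted vector conjecture (PV).** *Fix $\varepsilon,B>0$ and draw $u$ uniformly. Given $k^{2-\varepsilon}$ samples, every randomised polynomial-time test between $\pi_{u,k^{-B}}$ and $N(0,I_k)$ has advantage $o(1)$.*

This is the detection form of the gap conjectured by Davis, Díaz and Wang [17]. It is supported by low-degree bounds [18] and, in a smaller sample range, by sum-of-squares bounds [19]. The noise is needed, because lattice methods succeed when $\beta$ is exponentially small [21].

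**Theorem 3.3.** *Fix $r\ge1$, $B\ge1$ and $\varepsilon>0$, and let $d_1=d_2=d=rk$. There are instances $(p_u,M_u)$, indexed by unit vectors $u\in\mathbb R^k$, with $\zeta=d^{-B}$ and the following properties.*

*(a) $M_u$ is an orthogonal projection of rank $r$. The features are isotropic and $1$-subgaussian, and*
$$\lambda\ge\frac{2r-1}{2r+3},\qquad\kappa\le\frac1{2r+3},\qquad\text{hence}\quad\mu\le\frac1{2r-1}.$$

*(b) Assume PV and draw $u$ uniformly. For every constant $\tau>0$, every polynomial-time learner using $N\le d^{2-\varepsilon}$ entries satisfies*
$$\mathbb P\big(|\hat z-x^\top M_uy|\le\tau/\sqrt d\,\big)\le8\tau+o(1).$$

Thus efficient learners predict only a vanishing fraction of the entries to the precision of the data. For exact recovery, the low rank gives them essentially no advantage over linear programming.

### 3.4 Gaussian side information

The *maximal correlation* $\rho$ is the supremum of $\operatorname{Corr}(f(x),f'(y))$ over square-integrable $f,f'$. For a finite sampling matrix with uniform marginals, it is the ratio of the second singular value to the first.

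**Theorem 3.4.**

*(a) If $x$ and $y$ are each standard Gaussian and $\rho<1/(2r+1)$, then Theorem 3.2 applies with $\eta=1-(2r+1)\rho$.*

*(b) Let $d>r\ge6$. There are noiseless instances $(p_U,UU^\top)$, indexed by $d\times r$ matrices $U$ with orthonormal columns, which have standard Gaussian marginals and*
$$\rho\le\frac1{2r}+\frac C{r^2}.$$
*There is also a reference law $\mathbb P_0$ for $(x,y,z)$ with two properties.*

- *Every function $\psi$ satisfies $\mathbb P_0(|\psi(x,y)-z|\le\tau/\sqrt d)\le8\tau+Ce^{-cr}$ for all $\tau>0$.*
- *Let $F$ be a square-integrable function of $N$ triples, arbitrary in the labels and polynomial of degree $D\le d/C_r$ in the features. If $\mathbb E_1$ refers to sampling from the instance with uniformly random $U$, then*
$$(\mathbb E_1F-\mathbb E_0F)^2\le\big(e^{C_rND^2/d^2}-1\big)\operatorname{Var}_0F. \tag{3}$$

For large $r$, an exact learner distinguishes the two laws using one held-out entry. By (3), polynomials of degree $d^{o(1)}$ cannot separate them when $N\le d^{2-\varepsilon}$. This is unconditional, but it concerns a restricted class of tests.

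### 3.5 Optimality of the approximate recovery rate

Call an instance *regular* if:

- $X$ and $Y$ are finite and have rows of unit norm;
- $p$ has uniform marginals and $\|L\|,\|R\|\le C/d$;
- $M_*$ has rank one and $\|M_*\|_*\le d$;
- all entries of $XM_*Y^\top$ have magnitude in $[1/2,2]$.

For unit-norm features and a $1$-Lipschitz loss bounded by $1$, [1, Proposition B.1] bounds the generalisation gap over $\|M\|_*\le\mathcal M$, with probability $1-\delta$, by
$$C\Big(\mathcal M\sqrt{\max(\|L\|,\|R\|)\log(2d)/N}+\mathcal M\log(2d)/N+\sqrt{\log(2/\delta)/N}\Big).$$
Trace norm minimisation therefore has error $O(\sqrt{d\log d/N}+\zeta)$ on regular instances.

**Theorem 3.5.** *Assume PV. Fix $\gamma\in(1,2)$, $\varepsilon>0$ and $B\ge2$, and let $N=\lceil d^\gamma\rceil$. For every polynomial-time learner and all large $d$, some regular instance with $\zeta=d^{-B}$ forces error at least $d^{-\varepsilon}\sqrt{d/N}$. This holds even if the learner is given $X$, $Y$ and $p$.*

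By Proposition 3.1, error $\widetilde O(d/N)$ is attainable with unlimited computation, and in polynomial time for communities.

## 4 Conclusion

Dependence between users and items leaves approximate recovery and statistical exact recovery intact. Assuming PV, it raises the cost of efficient exact recovery from about $d$ entries to about $d^2$. Trace norm minimisation tolerates as large a coefficient $\mu$ as any efficient method.

The threshold is a worst-case statement, and individual distributions above it can be easy. We leave open the optimal dependence on $\eta$, and whether Theorem 3.4(b) can also be obtained by a reduction.

## A Proof of Theorem 3.2

**Preliminary discussion.** Estimating all the fourth moments in (1) to accuracy $1/r$ would cost too many samples. We instead show that if two linear embeddings of the features are nearly orthogonal on the sample, they are nearly orthogonal in the population. This needs no assumption on $p$.

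For matrices $A_1,A_2$ with the same, arbitrary, number of rows, define
$$V=\sqrt{(1+\|A_1x\|^2)(1+\|A_2y\|^2)},\qquad \varphi=\langle A_1x,A_2y\rangle/V .$$

**Lemma A.1.** *Let $N\ge3d$ and $\ell=\log(N/d)$. With probability at least $1-e^{-d}$, all $A_1,A_2$ satisfy*
$$\mathbb E\varphi^2\le C\,\widehat{\mathbb E}\varphi^2+Cd\ell^3/N.$$

*Proof.* Put $f=\frac2\pi\arcsin\varphi$, so that $\frac2\pi|\varphi|\le|f|\le|\varphi|$. The number $\varphi$ is the cosine of the angle between $(A_1x,1,0)$ and $(A_2y,0,1)$. Grothendieck's identity therefore gives $f=\mathbb E_gh_g$, where
$$h_g(x,y)=\operatorname{sign}(\langle g_0,A_1x\rangle+g_1)\,\operatorname{sign}(\langle g_0,A_2y\rangle+g_2)$$
and $g=(g_0,g_1,g_2)$ is standard Gaussian. By Lemma E.2, products of two affine signs realise at most $e^{Cd\ell}$ patterns on $2N$ points.

Fix $t=2^{-j}$ with $1\le j\le J=\lceil\ell\rceil$, and let $n=\lceil32\ell/t^2\rceil$. Averages $\bar h$ of $n$ such products realise at most $e^{Cnd\ell}$ patterns. By Lemma E.1, outside an event of probability $2^{-j}e^{-d}$, all these averages satisfy
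$$\mathbb P(|\bar h|>3t/4)\le2\widehat{\mathbb P}(|\bar h|>3t/4)+\frac{Cd\ell^2}{Nt^2}.$$

Now let $\bar h$ be the average of $n$ independent copies of $h_g$. At each point, Hoeffding's inequality shows that $|\bar h-f|>t/4$ has probability at most $2d/N$. Averaging the last display over $\bar h$ gives
$$\mathbb P(|f|>t)\le2\widehat{\mathbb P}(|f|>t/2)+\frac{Cd\ell^2}{Nt^2}.$$
To finish, sum over the $J$ values of $t$, using $4^{-J}\le d/N$ and
$$f^2\le4^{-J}+4\sum_tt^2\mathbf 1_{|f|>t},\qquad\sum_tt^2\mathbf 1_{|f|>t/2}\le\tfrac{16}3f^2 .\qquad∎$$

*Proof of Theorem 3.2.* Problem (2) is equivariant under invertible linear changes of the features, so we may assume $\Sigma_1=I$ and $\Sigma_2=I$. Every $\mathbb EZ_{a,b}^2$ is at most $16K^4$, and hence $(2r-1)\kappa\le\lambda\le16K^4$.

We work on the event where Lemma A.1 holds and $\|W_i-I\|\le\epsilon:=\eta/(64K^4)$ for $i=1,2$. By Lemma E.3, it has probability at least $1-5e^{-d}$.

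Suppose that $\Delta=\widehat M-M_*\ne0$, and write $\Delta/\|\Delta\|_*=\sum_i\sigma_ia_ib_i^\top$ for a singular value decomposition in decreasing order. Since $M_*$ is feasible and has rank at most $r$, Lemma E.4 shows that the top $r$ singular values of $W_1^{1/2}\Delta W_2^{1/2}$ carry at least half of its trace norm. The weights change each singular value by a factor in $[1-\epsilon,1+\epsilon]$. Therefore
$$s:=\sum_{i\le r}\sigma_i\ge\frac{1-\epsilon}2 .$$

Set $Z=\sum_i\sigma_iZ_{a_i,b_i}$ and $T=\sum_{i\le r}Z_{a_i,b_i}$. By (1),
$$\mathbb E[ZT]\ge\sum_{i\le r}\big(\lambda\sigma_i-\kappa(1-\sigma_i)\big)=(\lambda+\kappa)s-r\kappa\ge\frac\eta2-\epsilon\lambda\ge\frac\eta4. \tag{A.1}$$

Let $A_1$ and $A_2$ have rows $\sqrt{\sigma_i}\,a_i^\top$ and $\sqrt{\sigma_i}\,b_i^\top$, so that $Z=\varphi V$. Since $\sum_i\sigma_i=1$, Minkowski's inequality gives $\|V\|_{L^q}\le C_Kq$. We also have $\|T\|_{L^4}\le C_Kr$ and
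$$\mathbb ET^2\le16K^4r+r(r-1)\kappa\le C_Kr.$$
Hölder's inequality with $q=4+\log r$ yields
$$\|VT\|_{L^2}\le\|V\|_{L^q}\|T\|_{L^2}^{1-4/q}\|T\|_{L^4}^{4/q}\le C_K\sqrt r\log(2r).$$
By (A.1) and Cauchy–Schwarz, $\mathbb E\varphi^2\ge\eta^2/(C_Kr\log^2(2r))$.

Our assumption on $N$ makes the remainder in Lemma A.1 at most half of this lower bound. Since $|Z|\ge|\varphi|$, and since both $\widehat M$ and $M_*$ are feasible,
$$\frac{4\zeta^2}{\|\Delta\|_*^2}\ge\widehat{\mathbb E}Z^2\ge\widehat{\mathbb E}\varphi^2\ge\frac{\eta^2}{C_Kr\log^2(2r)} .\qquad∎$$

## B Proof of Theorem 3.3

**Preliminary discussion.** The reduction must produce correct labels without knowing $u$. We correlate the user and the item by a random amount $\theta$, in such a way that the planted structure forces the rating to be $r\theta$. Without that structure, the features determine $\theta$ only to accuracy $d^{-1/2}$.

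The randomness of $\theta$ and the planted structure contribute to $\kappa$ with opposite signs. Balancing them gives exactly the constant of Theorem 3.2.

**Construction.** Identify $\mathbb R^d$ with $\mathbb R^{r\times k}$. For each entry, arrange $2r$ fresh input vectors as the rows of $H_+,H_-\in\mathbb R^{r\times k}$. Independently draw Haar matrices $O_+,O_-\in O(r)$, and draw $\theta$ uniformly from $[-\theta_0,\theta_0]$, where $\theta_0^2=3/(2r+3)$. With $\xi_\pm=O_\pm H_\pm$, output
$$x=\sqrt{\tfrac{1+\theta}2}\,\xi_++\sqrt{\tfrac{1-\theta}2}\,\xi_-,\qquad y=\sqrt{\tfrac{1+\theta}2}\,\xi_+-\sqrt{\tfrac{1-\theta}2}\,\xi_-,\qquad z=r\theta. \tag{B.1}$$

Let $p_u$ be the law of $(x,y)$ when the inputs follow $\pi_{u,\beta}$, and let $M_u=\Pi:=I_r\otimes uu^\top$. The cross terms in the rating cancel, leaving
$$x^\top M_uy=\tfrac{1+\theta}2\|H_+u\|^2-\tfrac{1-\theta}2\|H_-u\|^2. \tag{B.2}$$

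**Lemma B.1.** *For every $\beta\in[0,1]$, the law $p_u$ satisfies Theorem 3.3(a).*

*Proof.* The inputs are isotropic and satisfy $\mathbb Ee^{\langle a,w\rangle}\le e^{\|a\|^2/2}$. Given $\theta$ and $O_\pm$, each of $x,y$ is the image of the inputs under a matrix with orthonormal rows. Both properties thus pass to $x$ and $y$, and the second implies $1$-subgaussianity.

*Fourth moments.* Put $\omega=(1-\beta^2)^2$, so that $\mathbb E\chi^4=3-2\omega$. The vector $\Pi\xi_\pm$ is rotationally invariant in the $r$-dimensional range of $\Pi$, and
$$\mathbb E\|\Pi\xi_\pm\|^4=r(r+2)-2r\omega.$$
The component of $\xi_\pm$ in $\ker\Pi$ is an independent standard Gaussian. Hence the fourth cumulant tensor of $\xi_\pm$ is
$$-\frac{2\omega}{r+2}\big(\Pi_{ij}\Pi_{lm}+\Pi_{il}\Pi_{jm}+\Pi_{im}\Pi_{jl}\big).$$

Given $\theta$, we have $\mathbb E[xy^\top\mid\theta]=\theta I$, and the joint cumulant of $(x_i,x_j,y_l,y_m)$ is $(1+\theta^2)/2$ times this tensor. With $t=\mathbb E\theta^2$, all symmetric matrices $S,S'$ therefore satisfy
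$$\mathbb E[x^\top Sx\;y^\top S'y]=\operatorname{tr}S\operatorname{tr}S'+2t\langle S,S'\rangle-\omega\frac{1+t}{r+2}\Big(\operatorname{tr}(\Pi S)\operatorname{tr}(\Pi S')+2\langle\Pi S\Pi,\Pi S'\Pi\rangle\Big). \tag{B.3}$$

Our choice $t=1/(2r+3)$ gives $(1+t)/(r+2)=2t$. So (B.3) equals
$$\operatorname{tr}S\operatorname{tr}S'+2t\big[(1-\omega)\langle S,S'\rangle+\omega\,Q(S,S')\big],$$
where, in blocks corresponding to the range and the kernel of $\Pi$,
$$Q(S,S')=-\langle S_{11},S_{11}'\rangle+2\langle S_{12},S_{12}'\rangle+\langle S_{22},S_{22}'\rangle-\operatorname{tr}S_{11}\operatorname{tr}S_{11}' .$$

*The bound on $\lambda$.* Take $S=aa^\top$ and $S'=bb^\top$. By Cauchy–Schwarz, the first three terms of $Q$ sum to at least $-1$. The last term is also at least $-1$. Thus $\lambda\ge1-4t=(2r-1)/(2r+3)$.

*The bound on $\kappa$.* Take $S=\frac12(aa'^\top+a'a^\top)$ and $S'=\frac12(bb'^\top+b'b^\top)$, with $a\perp a'$ and $b\perp b'$. These matrices are traceless, so
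$$\operatorname{tr}S_{11}\operatorname{tr}S'_{11}=\operatorname{tr}S_{22}\operatorname{tr}S'_{22}.$$
By interlacing, $S_{22}$ has at most one positive and one negative eigenvalue. Call them $\alpha_+$ and $-\alpha_-$, allowing zero, and define $\alpha'_\pm$ likewise. Expanding in eigenvectors, whose squared inner products lie in $[0,1]$, gives
$$-(\alpha_+\alpha_+'+\alpha_-\alpha_-')\le\langle S_{22},S'_{22}\rangle-\operatorname{tr}S_{22}\operatorname{tr}S'_{22}\le\alpha_+\alpha_-'+\alpha_-\alpha_+' .$$
The middle expression is thus at most $\|S_{22}\|_{\rm Fr}\|S'_{22}\|_{\rm Fr}$ in absolute value. Cauchy–Schwarz over the blocks now gives $|Q(S,S')|\le\|S\|_{\rm Fr}\|S'\|_{\rm Fr}=\frac12$. Since also $|\langle S,S'\rangle|\le\frac12$, we obtain $\kappa\le t$. ∎

Let $\mathcal N_\theta$ denote the law of two jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\theta I$.

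**Lemma B.2.** *Let $\theta$ be uniform on $[-\theta_0,\theta_0]$ with $1/(2d)\le\theta_0^2\le3/5$, and let $(x,y)\sim\mathcal N_\theta$. Then $\mathbb P(|\psi(x,y)-\theta|\le h)\le8h\sqrt d$ for every function $\psi$ and every $h>0$.*

*Proof.* Let $f_\theta$ be the density of $\mathcal N_\theta$. Its Fisher information is $d(1+\theta^2)/(1-\theta^2)^2\le10d$, so $\|\partial_\theta f_\theta\|_{L^1}\le\sqrt{10d}$. Integrating first over $\theta$, the probability is at most
$$\frac h{\theta_0}\int\sup_\theta f_\theta\le\frac h{\theta_0}\Big(1+\int_{-\theta_0}^{\theta_0}\|\partial_\theta f_\theta\|_{L^1}\,d\theta\Big)\le h\big(\sqrt{2d}+2\sqrt{10d}\big)\le8h\sqrt d.\qquad∎$$

*Proof of Theorem 3.3.* Part (a) is Lemma B.1. For part (b), take $\beta=k^{-B-1}$.

If $|g'|\le\log k$ for all $2r$ inputs of an entry, then (B.2) gives, for large $k$,
$$|x^\top M_uy-r\theta|\le4r\beta\log k\le\zeta.$$
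Define the label of the instance to be $r\theta$ on this event, and the true rating otherwise. With probability $1-o(1)$, all of $N+1$ labels then agree with (B.1).

Given a learner, generate $N+1$ triples by (B.1). This uses $2r(N+1)\le k^{2-\varepsilon/2}$ inputs for large $k$. Train on the first $N$ triples, and accept if the prediction for the last is within $\tau/\sqrt d+\zeta$ of its label.

For Gaussian inputs, the last pair has law $\mathcal N_\theta$, and the last triple is independent of the training set. By Lemma B.2, the test accepts with probability at most $8\tau+o(1)$.

For planted inputs, it accepts with probability at least $\mathbb P(|\hat z-x^\top M_uy|\le\tau/\sqrt d)-o(1)$. Under PV the two acceptance probabilities differ by $o(1)$. ∎

**Remark.** For recovering $M_*$ itself, the threshold is sharp unconditionally. Run the construction with $2r$ in place of $r$, and with $k=1$ and $\beta=\theta=0$. Formula (B.3) gives $\kappa=1/(2r+2)$ and $\lambda=(2r-1)\kappa$, while $\langle x,y\rangle=0$. Hence $\operatorname{diag}(I_r,0)$ and $\operatorname{diag}(0,-I_r)$ produce the same labels. Unlike Theorem 3.3, this ambiguity does not obstruct prediction.

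## C Proof of Theorem 3.4

For part (a), note that $\langle a,x\rangle^2$ has mean $1$ and variance $2$. For $a\perp a'$, the product $\langle a,x\rangle\langle a',x\rangle$ has mean $0$ and variance $1$. Hence $\lambda\ge1-2\rho$ and $\kappa\le\rho$. We turn to part (b).

**Construction.** Let $c_*>1$ solve $c_*e^{-c_*}=\frac12e^{-1/2}$, and put $\mathcal I=[r/2,c_*r]$. The function $(v-r)v^{r/2-1}e^{-v/2}$ has antiderivative $-2v^{r/2}e^{-v/2}$, which takes equal values at the endpoints of $\mathcal I$. Thus a $\chi_r^2$ variable conditioned on $\mathcal I$ still has mean $r$.

Draw independent radii $s_1,s_2$ with $s_i^2\sim\chi^2_r$. Let $\mathcal A$ be the event that both squares lie in $\mathcal I$, so that $\mathbb P(\mathcal A^c)\le Ce^{-cr}$. On $\mathcal A$, draw $\theta$ uniformly from $[-\theta_0,\theta_0]$, now with $\theta_0^2=3/(2r)$. Otherwise put $\theta=0$.

The number $\phi=r\theta/(s_1s_2)$ satisfies $|\phi|\le2\theta_0\le1$. Draw a uniformly rotated pair of unit vectors $e_1,e_2\in\mathbb R^r$ with $\langle e_1,e_2\rangle=\phi$. Conditionally independently, draw $(g_1,g_2)\sim\mathcal N_\theta$. Set
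$$x=s_1Ue_1+(I-UU^\top)g_1,\qquad y=s_2Ue_2+(I-UU^\top)g_2 .$$
Both marginals are standard Gaussian, and $z=x^\top UU^\top y=r\theta$ exactly.

Under $\mathbb P_0$, let $\theta$ have the same law, with $(x,y)\sim\mathcal N_\theta$ and $z=r\theta$. The prediction bound follows from Lemma B.2.

**Maximal correlation.** Expand functions of $x$ in spherical harmonics of $e_1$ and Hermite polynomials of $(I-UU^\top)g_1$, with coefficients depending on $s_1$. Do the same for $y$.

By the Funk–Hecke and Mehler formulas, distinct basis elements are uncorrelated given the radii. For an element of spherical degree $j$ and Hermite degree $l$, the two coefficients are paired through the kernel
$$\Phi_{jl}(s_1,s_2)=\mathbb E[P_j(\phi)\theta^l\mid s_1,s_2].$$
Here $P_j$ is the Gegenbauer polynomial normalised by $P_j(1)=1$. Since the radii are independent, $\Phi_{00}=1$ contributes nothing for centred functions. Cauchy–Schwarz gives
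$$\rho\le\sup_{j+l\ge1}\|\Phi_{jl}\|_{L^2}.$$
We bound these kernels in three cases.

- If $j+l$ is odd, the kernel vanishes by the symmetry of $\theta$.
- If $j+l\ge4$, we use Laplace's formula $P_j(\phi)=\mathbb E(\phi+\mathrm i\sqrt{1-\phi^2}\,\nu)^j$, where $\nu$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. It gives
$$|\Phi_{jl}|\le\mathbb E\min(1,4\theta_0^2+\nu^2)^{(j+l)/2}\le C/r^2.$$
- If $j+l=2$, put $\Upsilon=\mathbf 1_{\mathcal A}\,r^2/(s_1s_2)^2$. Since $P_2(\phi)=(r\phi^2-1)/(r-1)$,
$$\Phi_{02}=\frac{\mathbf 1_{\mathcal A}}{2r},\qquad\Phi_{11}=\frac{\mathbf 1_{\mathcal A}}{2s_1s_2},\qquad\Phi_{20}=\frac{\Upsilon/2-1}{r-1}.$$

In the last case, the first two norms are at most $1/(2(r-2))$, because $\mathbb Es_i^{-2}=1/(r-2)$. For the third, Jensen's inequality gives $\mathbb E\Upsilon\ge\mathbb P(\mathcal A)$, and
$$\mathbb E\Upsilon^2\le\frac{r^4}{(r-2)^2(r-4)^2}.$$
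So $\mathbb E(\Upsilon/2-1)^2\le\frac14+C/r$. Altogether, $\rho\le1/(2r)+C/r^2$.

**The low-degree bound.** The labels have the same law in both models and are independent of $U$, so we condition on them. For each entry define
$$w=\Big(\frac{x+y}{\sqrt{2(1+\theta)}},\ \frac{x-y}{\sqrt{2(1-\theta)}}\Big).$$
Under $\mathbb P_0$ this vector is standard Gaussian. Under $p_U$, put $\mathbf U=\operatorname{diag}(U,U)$ and $v=\mathbf U^\top w$. The law of $v$ does not depend on $U$, and the rest of $w$ is an independent standard Gaussian.

Our choice of $\mathcal I$ ensures $\mathbb E[s_i^2\mid\theta]=r$. Rotational invariance gives $\mathbb E[s_1s_2e_1e_2^\top\mid\theta]=\theta I$. Hence $v$ is symmetric and isotropic given $\theta$. It also satisfies $\mathbb E[\|v\|^{2j}\mid\theta]\le(C_rj)^j$.

The orthonormal Hermite polynomials are $h_\alpha(w)=\mathbb E_g(w+\mathrm ig)^\alpha/\sqrt{\alpha!}$, with $g$ standard Gaussian. The vector of their expectations in degree $j$ is therefore identified isometrically with $\mathbf U^{\otimes j}T_j$, where
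$$T_j=\mathbb E(v+\mathrm ig)^{\otimes j}/\sqrt{j!}\,.$$
We have $T_0=1$ and $\|T_j\|^2\le C_r^j$. Moreover, $T_j=0$ if $j$ is odd or $j=2$.

Let $U'$ be an independent copy of $U$. Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$. Bounding the spectral norm by the Frobenius norm gives $\mathbb E\|U^\top U'\|^n\le(r^2D/d)^{n/2}$ for even $n\le D$.

Summing over Hermite polynomials in all $N$ entries, we obtain for $D\le d/C_r$
$$\sum_{1\le|\alpha|\le D}(\mathbb E_1h_\alpha)^2\le\sum_{1\le j_1+\dots+j_N\le D}\mathbb E\|U^\top U'\|^{\sum_oj_o}\prod_o\|T_{j_o}\|^2\le\Big(1+\sum_{i\ge2}(C_rD/d)^i\Big)^N-1 .$$
After enlarging $C_r$, this is at most $e^{C_rND^2/d^2}-1$. Cauchy–Schwarz proves (3) conditionally on the labels. Averaging over the labels and using $\mathbb E\operatorname{Var}_0(F\mid\text{labels})\le\operatorname{Var}_0F$ completes the proof. ∎

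## D Proof of Theorem 3.5

**Preliminary discussion.** We split the coordinates into blocks, each of which receives too few samples to reveal its own planted vector. The learner sees the direction of an input and must predict its length. For Gaussian inputs the two are independent.

*Proof.* We may assume $\varepsilon<2-\gamma$. Put
$$k=\lceil d^{\gamma-1+\varepsilon}\rceil,\qquad J=\lfloor d/k\rfloor,\qquad n=\lceil2N/J\rceil.$$
For large $d$ we have $k\le n\le k^{2-\varepsilon/2}$.

**The instance.** Draw independent uniform unit vectors $u_1,\dots,u_J\in\mathbb R^k$, and draw $w_{ji}\sim\pi_{u_j,\beta}$ for $i\le n$. Let $X=Y$ have $Jn$ rows, where row $(j,i)$ contains $w_{ji}/\|w_{ji}\|$ in the $j$th block of coordinates and zeros elsewhere. Let $p$ be uniform on the diagonal entries.

Set $M_*=k\,\mathbf u\mathbf u^\top$, where $\mathbf u=(u_1,\dots,u_J)$ is padded with zeros. Give the diagonal entry $(j,i)$ the label $k/\|w_{ji}\|^2$.

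This instance is regular with probability $1-o(1)$:

- We have $\|M_*\|_*=kJ\le d$.
- Every rating has the form $k\chi\chi'/(\|w\|\|w'\|)$. There are polynomially many rows, so all ratings have magnitude $1+o(1)$ with probability $1-o(1)$.
- Lemma E.3, applied in each block, gives $\|L\|=\|R\|\le C/(Jk)\le2C/d$.

Taking $\beta=k^{-B'}$ for a large enough constant $B'$ also makes every label accurate to $d^{-B}$, with probability $1-o(1)$.

**The test.** Given $n$ challenge vectors, place them in a uniformly random block and simulate the other blocks. Draw $N$ training entries and run the learner. Query a uniformly random diagonal entry of the challenge block, and accept if the prediction is within $c/\sqrt k$ of its label.

Suppose the challenge is Gaussian. With probability at least $1-N/(Jn)\ge1/2$, the queried entry is absent from the training set. Its label is then independent of everything the learner sees.

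Let $f_k$ be the $\chi_k^2$ density. The density of the label at $v$ is $(k+2)f_{k+4}(k/v)\le C\sqrt k$. For small $c$, the test therefore accepts with probability at most $3/4$.

By PV, it accepts a planted challenge with probability at most $3/4+o(1)$. In that case the query has law $p$. Thus, with probability at least $1/4-o(1)$, the instance is regular, its labels are accurate, and the learner misses the rating by at least $c/\sqrt k-d^{-B}$.

Some regular instance therefore forces error at least $c'/\sqrt k$. This exceeds $d^{-\varepsilon}\sqrt{d/N}$ for large $d$. ∎

## E Low-level lemmas

The following results are quoted from the literature.

**Lemma E.1** (relative deviations [22])**.** *Suppose a class of events realises at most $\mathcal S$ patterns on any $2N$ points. With probability at least $1-\delta$, every event $A$ in the class satisfies $\mathbb P(A)\le2\widehat{\mathbb P}(A)+4\log(4\mathcal S/\delta)/N$.*

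**Lemma E.2** (Sauer and Warren; see [23])**.** *Affine halfspaces in $\mathbb R^d$ realise at most $(en/(d+1))^{d+1}$ patterns on $n>d$ points. Any $n$ quadratic polynomials in $v\le n$ variables realise at most $(Cn/v)^v$ sign patterns.*

**Lemma E.3** ([24, Theorem 5.39])**.** *For $N\ge d$ independent isotropic $K$-subgaussian vectors of dimension at most $d$, we have $\|\widehat{\mathbb E}xx^\top-I\|\le C_K\sqrt{d/N}$ with probability at least $1-2e^{-d}$.*

**Lemma E.4** (Mirsky [25])**.** *For matrices of the same size, $\|A+A'\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(A')|$.*
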